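\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newcommand{\qed}{\hfill \rule{7pt}{7pt}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\title{A square-root law for sequential unanimity rules\\ with moderate voting weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $n$ voters has to choose one of two candidates. Athanasoglou and Bonkoungou showed that every neutral and strategy-proof rule can be implemented by consulting a fixed sequence of committees until one is unanimous. They asked what difference it makes if the rule is weighted. We study this question for the length of the sequence, allowing the voter who comes last to sit on earlier committees as well. A weighted rule with $m$ minimal winning coalitions can be implemented with $2^{o(n)}\sqrt m$ committees, provided that the ratio of its largest to its smallest weight is $2^{o(n)}$. The factor is $n^{O(\log n)}$ if the ratio is polynomial. We prove that the exponent $1/2$ is optimal: the rule under which a chair needs the support of $q$ other voters has shortest length $m^{1/2+o(1)}$ whenever $q\to\infty$ and $q/n\to 0$. The upper bound comes from a polynomial-time algorithm and the lower bound from an entropy argument.
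\end{abstract}

\section{Introduction}

Many collective decisions are choices between two candidates, and many of them are made by weighted voting. Shareholders vote their shares, parties vote their seats, and a president's veto stands unless a large enough majority overrides it. When ties cannot occur, such a rule is {\em neutral}, in that it favors neither candidate, and {\em strategy-proof}, in that no voter gains by lying.

There are two general ways of writing down a neutral and strategy-proof rule. The first, due to Moulin~\cite{m83}, lists its minimal winning coalitions. The second, due to Athanasoglou and Bonkoungou~\cite{ab24}, is a {\em sequential unanimity rule}: committees are consulted in a fixed order, the first unanimous committee decides, and the last committee consists of a single ``backstop'' voter. Their Algorithm 1 turns a list of $m$ minimal winning coalitions into an equivalent sequence of at most $m+1$ committees.

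A central argument for the second description is that it can be much shorter. In the leading example of~\cite{ab24}, which is a weighted rule, fifteen coalitions are replaced by four committees. That paper does not say how large the saving is in general, and it leaves open how weightedness bears on the construction. We take up both questions.

\paragraph{Contributions.} Call the ratio of the largest to the smallest weight the {\em spread}. We determine the exponent of the worst-case saving for weighted rules of subexponential spread.

First, every weighted rule with $n$ voters, spread $\rho$ and $m$ minimal winning coalitions can be implemented with
$$n^{O(1+\log \rho)}\,\sqrt m$$
committees, and with $2^{o(n)}\sqrt m$ committees if $\rho=2^{o(n)}$ (Theorem~\ref{th:upper}). The sequence is computed from the coalitions and the weights in polynomial time. Weightedness matters here, since some non-weighted rules need $m/(2n)$ committees with $m$ exponentially large (Proposition~\ref{prop:count}).

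Second, the square root cannot be improved. Consider the rule under which the chair's candidate wins if and only if at least $q$ other voters agree. If $q\to\infty$ and $q/n\to0$, every sequence that implements it has at least $m^{1/2-o(1)}$ committees (Theorem~\ref{th:lower}). This is the harder half of the paper. A committee need not be a winning coalition, because it can rely on the failure of all earlier committees to agree. We show that this reliance cannot be built up cheaply.

Throughout, we use the formal definition of sequential unanimity rules in~\cite[Definition 6]{ab24}, which lets the backstop voter sit on earlier committees. The discussion preceding that definition rules this out, and so does Algorithm 1. Our lower bound holds under either convention. Our upper bound needs the extra freedom: without it, majority rule requires more than $m/3$ committees (Proposition~\ref{prop:backstop}).

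\paragraph{A concrete example.} Seven voters decide by majority, so there are $35$ minimal winning coalitions. Every run of Algorithm 1 produces at least $16$ committees. Now divide the voters into two chambers, $\{1,2,3,4\}$ and $\{5,6,7\}$. The chamber with the larger margin determines the winner, so it suffices to test the possible margins from the largest down:
$$\big(\{1,2,3,4\},\ \{5,6,7\},\ \{1,2,3\},\ \{1,2,4\},\ \{1,3,4\},\ \{2,3,4\},\ \{5,6\},\ \{7\}\big).$$
For instance, if $\{1,2,3\}$ is the first unanimous committee, then the second chamber is divided and supplies a fourth vote. If the first six committees are all divided, then the first chamber is tied, and the last two committees find the majority of the second. With $25$ voters there are $5{,}200{,}300$ minimal winning coalitions. Algorithm 1 needs at least $2{,}496{,}145$ committees, whereas two chambers need at most $6{,}145$.

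\paragraph{Related work.} The closest work is~\cite{ab24}. The argument that our algorithm produces an equivalent rule is the one used there for Algorithm 1, although the committees are chosen differently. Neutral and strategy-proof rules are the strong simple games of cooperative game theory~\cite{tz99}. We use weightedness by exchanging parts of two coalitions, in the spirit of Taylor and Zwicker's trade robustness~\cite{tz92}. Dividing a weighted sum into two fixed halves and merging the sorted partial sums is the meet-in-the-middle idea of Horowitz and Sahni~\cite{hs74}. It gives a bound of order $2^{n/2}$. To obtain a bound in terms of $m$, we let the division change as the sequence is built. Cohen and Shinkar~\cite{cs16} found a square-root saving for majority in a different model, disjunctions of affine subspaces.

A sequential unanimity rule is a special kind of decision list~\cite{r87}. The length of decision lists has been studied through random restrictions~\cite{lwz20,r20}. For lists of linear threshold queries, lower bounds follow from the absence of large monochromatic rectangles~\cite{cmms19}; this method gives nothing for a weighted rule, which is a single such query. We are not aware of an earlier result that determines the exponent for threshold rules. Our lower bound does not extend to decision lists with arbitrary conjunctions as it stands.

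Its proof borrows three tools from information theory. These are Han's inequality~\cite{h78}, conditionally independent copies as in Zhang and Yeung~\cite{zy98}, and the strategy of minimizing a penalized entropy functional and comparing the minimizer with modifications of itself, as in Gowers et al.~\cite{ggmt25}.

\section{Model}

Let $N$ be a set of $n\ge2$ voters, each of whom strictly prefers one of two candidates, $a$ or $b$. A {\bf rule} assigns a candidate to every profile of preferences. A coalition $X\subset N$ is {\bf winning} if, whenever its members all prefer the same candidate, that candidate is chosen. Otherwise it is {\bf losing}. The symbol $\subset$ allows equality, and logarithms are to base $2$.

\begin{theorem}[Moulin~\cite{m83}]
A rule is neutral and strategy-proof if and only if, for every $X\subset N$, exactly one of $X$ and $N\setminus X$ is winning.
\end{theorem}

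We identify such a rule with the set $\mathcal C$ of its minimal winning coalitions, called an M-winning coalition set in~\cite{ab24}, and we write $m=|\mathcal C|$.

\begin{Defi}
Let $\mathrm S=(S_1,\dots,S_K)$ be a sequence of distinct non-empty subsets of $N$, called {\bf committees}, with $|S_K|=1$. The associated {\bf sequential unanimity rule} chooses, at each profile, the candidate preferred by the first committee whose members agree. If this rule coincides with $\mathcal C$, we say that $\mathrm S$ {\bf implements} $\mathcal C$. The {\bf length} $K(\mathcal C)$ is the smallest number of committees in a sequence that implements $\mathcal C$.
\end{Defi}

\begin{Defi}
A neutral and strategy-proof rule is {\bf weighted}, with weights $w_i>0$, if $X$ is winning exactly when $w(X)>w(N\setminus X)$, where $w(X)=\sum_{i\in X}w_i$. The {\bf spread} of the weights is $\rho=\max_i w_i/\min_i w_i$.
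\end{Defi}

For $E,X\subset N$, the {\bf margin} of $X$ in $E$ is
$$d_E(X)=w(E\cap X)-w(E\setminus X).$$
Margins add over disjoint sets $E$. We have $d_N(X)>0$ if $X$ is winning and $d_N(X)<0$ if $X$ is losing.

\begin{Defi}
Let $1\le q<n/2$. In the {\bf veto rule} $\mathcal V_{n,q}$, one voter is the chair, and the chair's candidate is chosen if and only if at least $q$ other voters prefer that candidate.
\end{Defi}

This rule is weighted, with weight $n-2q$ for the chair and weight $1$ for everyone else. Its spread is therefore less than $n$. It has
$$m=\binom{n-1}{q}+\binom{n-1}{n-q}=\binom nq$$
minimal winning coalitions. For $n=2q+1$ it is majority rule.

\section{From weighted rules to short sequences}

In this section $\mathcal C$ is a weighted rule, and the weights are scaled so that the smallest equals $1$. Two voters belong to the same {\bf class} if their weights lie in the same interval $[2^s,2^{s+1})$, where $s$ is an integer. Let $N_1,\dots,N_t$ be the non-empty classes, from heaviest to lightest, and put
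$$n_j=|N_j|,\qquad \Pi=\prod_{j=1}^t(n_j+1).$$
Then $t\le 1+\log\rho$, and $\Pi\le(1+n/t)^t$ by the inequality of arithmetic and geometric means.

\subsection{General description of the algorithm}

The algorithm builds the sequence from the front. It keeps the set $\mathcal R\subset\mathcal C$ of {\em remaining} coalitions, namely those that do not yet contain a committee. For $E\subset N$, let
$$\delta_E=\max_{C\in\mathcal R}d_E(C).$$
We say that $E$ {\bf leads} if $\delta_E\ge\delta_{N\setminus E}$. At each step the algorithm takes a leading set $E$ and a coalition $C$ attaining $\delta_E$, and makes $C\cap E$ the next committee.

The choice of $E$ matters, as the veto rule illustrates. Suppose that $E$ consists of the chair and $\ell$ other voters. The minimal winning coalitions that include the chair and $p$ of these voters intersect $E$ in $\binom{\ell}{p}$ ways and $N\setminus E$ in $\binom{n-1-\ell}{q-p}$ ways. The product of these numbers is at most $m$, but for fixed $\ell$ either one can be far larger than $\sqrt m$. To keep them balanced, $\ell$ must move with $p$.

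We therefore allow a family of divisions. Fix an order of the voters within each class. For an integer vector $\ell=(\ell_1,\dots,\ell_t)$ with $0\le \ell_j\le n_j$, let $L_\ell$ consist of the first $\ell_j$ voters of each class $N_j$. The sets $L_\ell$ and $N\setminus L_\ell$ are called {\bf chambers}. For a chamber $E$ and an integer $z$, define the {\bf cell}
$$\mathcal B(E,z)=\{C\cap E:\ C\in\mathcal C,\ z-1<d_E(C)\le z\}.$$
A cell is {\bf small} if it has at most $2n\sqrt m$ elements. Cells do not depend on $\mathcal R$. The main point is that the next committee can always be taken from a small cell.

\subsection{The algorithm and its properties}

\begin{center}
\fbox{\begin{minipage}{0.96\linewidth}
\noindent{\bf Two-chamber algorithm $\big|$}\quad {\bf Input}: $\mathcal C$ and its weights.\quad {\bf Output}: Sequence $\mathrm S$
\smallskip
\hrule
\begin{itemize}
\item[1.] Let $\mathcal R=\mathcal C$ and let $\mathrm S$ be empty.
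\item[2.] While $\mathcal R\neq\emptyset$:
\begin{itemize}
\item[a.] Choose a leading chamber $E$ such that $\mathcal B(E,\lceil\delta_E\rceil)$ is small.
\item[b.] Choose $C\in\mathcal R$ with $d_E(C)=\delta_E$, and append $C\cap E$ to $\mathrm S$.
\item[c.] Delete from $\mathcal R$ every coalition that contains $C\cap E$.
\end{itemize}
\item[3.] If the last committee is not a singleton, append any singleton.
\end{itemize}
\end{minipage}}
\end{center}

Correctness depends only on the fact that $E$ leads.

\begin{lemma}\label{lem:correct}
Suppose that in Step 2a an arbitrary leading set $E\subset N$ is chosen. Then $\delta_E>0$ at every step, and the output implements $\mathcal C$.
\end{lemma}

\noindent{\bf Proof.} Let $C$ be the coalition chosen in Step 2b and let $S=C\cap E$. Since $0<d_N(C)\le\delta_E+\delta_{N\setminus E}\le2\delta_E$, we have $\delta_E>0$ and $S\ne\emptyset$. If some $C'\in\mathcal R$ were disjoint from $S$, then $d_E(C')\le-\delta_E$. This would give $d_N(C')\le-\delta_E+\delta_{N\setminus E}\le0$, which is impossible. Hence $S$ meets every remaining coalition.

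Each step deletes at least $C$, so the algorithm terminates. The committees are distinct, because a new committee lies in a remaining coalition and an old one does not. A singleton that meets all remaining coalitions lies in all of them, so it can only come last. Thus the output is an admissible sequence.

At any profile, some $C\in\mathcal C$ is unanimous, say for $x$. Suppose that $C$ was deleted at step $h$. Then $S_h\subset C$ is unanimous for $x$. Every earlier committee meets $C$, so none of them is unanimous for the other candidate. The sequence therefore chooses $x$. \qed

\medskip

Next we bound the number of coalitions of heavy voters that are close to being tied.

\begin{lemma}\label{lem:count}
Let $N'=N_1\cup\dots\cup N_j$, let $\omega$ be the smallest weight in $N'$, and let $\Lambda=w(N\setminus N')$. At most $2n^2m$ sets $X\subset N'$ satisfy $|d_{N'}(X)|\le\Lambda+6\omega$.
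\end{lemma}

\noindent{\bf Proof.} Complementation in $N'$ changes the sign of $d_{N'}$. It thus suffices to show that at most $n^2m$ sets satisfy $0\le d_{N'}(X)\le\Lambda+6\omega$. Let $X$ be such a set.

\smallskip
\noindent{\bf Case 1:} $X$ is losing. The set $X\cup(N\setminus N')$ is winning, since its margin in $N$ is $d_{N'}(X)+\Lambda\ge0$. Add the voters of $N\setminus N'$ to $X$ from heaviest to lightest, and stop at the first winning coalition $C$. The last voter added is a lightest member of $C$, so $C$ is minimal winning. Moreover, $X=C\cap N'$.

\smallskip
\noindent{\bf Case 2:} $X$ is winning. Then $d_N(X)=d_{N'}(X)-\Lambda\le6\omega$, and deleting a voter lowers this margin by at least $2\omega$. Hence any $C\in\mathcal C$ contained in $X$ satisfies $|X\setminus C|\le2$.

\smallskip
In both cases $X$ is obtained from some $C\cap N'$ by adding at most two voters. This leaves at most $\big(1+n+\binom n2\big)m\le n^2m$ possibilities. \qed

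\begin{lemma}\label{lem:small}
For every non-empty $\mathcal R\subset\mathcal C$, there is a leading chamber $E$ such that $\mathcal B(E,\lceil\delta_E\rceil)$ is small.
\end{lemma}

\noindent{\bf Proof.} List the vectors $\ell$ in lexicographic order. The first gives $L_\ell=\emptyset$, which does not lead, and the last gives $L_\ell=N$, which does. Hence there are consecutive vectors $\ell,\ell'$ such that both
$$E'=N\setminus L_\ell\qquad\text{and}\qquad E=L_{\ell'}$$
lead. For some $j$, the two vectors agree before coordinate $j$, we have $\ell'_j=\ell_j+1$, and $\ell_h=n_h$ and $\ell'_h=0$ for all $h>j$. Let $i$ be voter number $\ell_j+1$ of class $N_j$, and define $N'$, $\omega$ and $\Lambda$ as in Lemma~\ref{lem:count}. Then
$$E\cup E'=N',\qquad E\cap E'=\{i\},\qquad w_i<2\omega.$$
Since $N\setminus E=(E'\setminus\{i\})\cup(N\setminus N')$ and $E$ leads, we have
$$\delta_E\ge\delta_{N\setminus E}\ge\delta_{E'}-w_i-\Lambda.$$
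The same holds with $E$ and $E'$ interchanged. Thus $|\delta_E-\delta_{E'}|\le\Lambda+w_i$.

Take any $S\in\mathcal B(E,\lceil\delta_E\rceil)$ and $S'\in\mathcal B(E',\lceil\delta_{E'}\rceil)$, and form
$$X=S\cup\big(E'\setminus(S'\cup\{i\})\big)\subset N'.$$
Then $d_{N'}(X)=d_E(S)-d_{E'}(S')\pm w_i$. The margins $d_E(S)$ and $d_{E'}(S')$ differ from $\delta_E$ and $\delta_{E'}$ by less than $1\le\omega$. Consequently,
$$|d_{N'}(X)|\le\Lambda+2w_i+2\omega\le\Lambda+6\omega.$$
The set $X$ determines $S$, and it determines $S'$ apart from the membership of $i$. By Lemma~\ref{lem:count}, the product of the sizes of the two cells is at most $4n^2m$. One of them is therefore small. \qed

\begin{theorem}\label{th:upper}
Every weighted rule $\mathcal C$ with spread $\rho$ satisfies
$$K(\mathcal C)\le 9\,n^2\rho\,\Pi\,\sqrt m .$$
The factor multiplying $\sqrt m$ is $n^{O(1+\log\rho)}$, and it is $2^{o(n)}$ if $\rho=2^{o(n)}$. Given $\mathcal C$ and the weights, a sequence within this bound can be computed with a number of arithmetic operations polynomial in $n$ and $m$.
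\end{theorem}

\noindent{\bf Proof.} By Lemmas~\ref{lem:correct} and~\ref{lem:small}, the algorithm can be carried out and implements $\mathcal C$. The committees of Step 2 are distinct, and each lies in a small cell $\mathcal B(E,z)$ with $1\le z\le\lceil n\rho\rceil\le2n\rho$. There are at most $2\Pi$ chambers. Hence the output has at most $2\Pi\cdot2n\rho\cdot2n\sqrt m+1$ committees. The two estimates of the factor follow from $t\le1+\log\rho$ and $\Pi\le(1+n/t)^t$.

There are at most $m$ iterations. In each, the vectors $\ell,\ell'$ of Lemma~\ref{lem:small} can be found by bisection among the $\Pi\le2^n$ vectors, and the two cells can be listed from $\mathcal C$. \qed

\medskip

With a fixed division we obtain a bound that holds for every spread.

\begin{coro}\label{coro:fixed}
Every weighted rule satisfies $K(\mathcal C)\le2^{\lceil n/2\rceil-1}+2^{\lfloor n/2\rfloor-1}+1$.
\end{coro}

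\noindent{\bf Proof.} Fix a set of $\lceil n/2\rceil$ voters. At every step either this set or its complement leads, so Lemma~\ref{lem:correct} applies. Each committee of Step 2 is a subset of one of the two sets with a positive margin in it. At most half of the subsets have this property. \qed

\section{The square root is optimal}

We now show that no construction can improve on the exponent in Theorem~\ref{th:upper}.

\begin{theorem}\label{th:lower}
For every $\gamma<1/2$ there is a constant $c$ such that
$$K(\mathcal V_{n,q})\ge\binom nq^{\gamma}\qquad\text{whenever } c\le q\le n/c .$$
\end{theorem}

\subsection{General description of the proof}

Suppose that the chair prefers $a$, and consider the profiles at which $a$ is one vote short. Follow the family of those profiles that the first $h$ committees settle. A committee can safely decide for one candidate only if earlier committees have removed the profiles at which it would be wrong. As a result, this family has two short descriptions. One comes from the committees that are unanimous for $b$, and the other from those that are unanimous for $a$.

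We measure the progress of the sequence by how nearly the family can supply two halves of a set of supporters, each of which looks uniformly random. Progress is gradual, so at some moment it is almost, but not quite, complete. At that moment we take the best possible pair of halves. If both descriptions were very short, we could use them to construct a better pair.

\subsection{Families with two descriptions}

Let $\mathrm S=(S_1,\dots,S_K)$ implement $\mathcal V_{n,q}$, and put $k=\lfloor(q-1)/2\rfloor$. Fix the preference of the chair to be $a$. If $q$ is even, do the same for one other voter. Let $V$ be the set of voters whose preferences are not fixed, and let $v=|V|$. We take $c$ large enough that $k\ge1$ and $v\ge36k$.

We identify a profile with the set $X\subset V$ of supporters of $a$. Then $a$ is chosen if and only if $|X|\ge2k+1$. An $r$-set means a subset of $V$ with $r$ elements.

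\begin{Defi}
A non-empty family $\mathcal U$ of $2k$-sets is {\bf $J$-describable} if it satisfies the following two properties.
\begin{itemize}
\item[D1.] There are at most $J$ sets $F\subset V$ such that $\mathcal U$ consists exactly of the $2k$-sets contained in one of them.
\item[D2.] There are at most $J$ sets $P\subset V$ with $|P|\le2k$ such that every $2k$-set containing one of them belongs to $\mathcal U$, and every $X\in\mathcal U$ satisfies $|P\setminus X|\le1$ for one of them.
\end{itemize}
\end{Defi}

Put $P_h=S_h\cap V$ and $F_h=V\setminus S_h$. At profile $X$, committee $S_h$ is unanimous for $a$ if and only if $P_h\subset X$. It is unanimous for $b$ if and only if $S_h\subset V$ and $X\subset F_h$.

Let $\mathcal U_0$ consist of the $2k$-sets that either equal some $F_h$ or lie in some $P_h$ of size $2k+1$. Then $|\mathcal U_0|\le(2k+2)K$. For $1\le h\le K$, let $\mathcal U_h$ consist of $\mathcal U_0$ together with all $2k$-sets at which one of $S_1,\dots,S_h$ is unanimous for $b$.

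\begin{lemma}\label{lem:chain}
Each $\mathcal U_h$ is $J$-describable with $J=(2k+3)K$, and $\mathcal U_K$ contains all $2k$-sets. For $h\ge1$, every member of $\mathcal U_h$ can be turned into a member of $\mathcal U_{h-1}$ by replacing at most one voter.
\end{lemma}

\noindent{\bf Proof.} Candidate $b$ is chosen at every $2k$-set, so $\mathcal U_K$ contains them all.

Let $X\in\mathcal U_h\setminus\mathcal U_0$. Some $S_i$ with $i\le h$ is unanimous for $b$ at $X$. As $X\ne F_i$, we can pick $x\in F_i\setminus X$. At $X\cup\{x\}$ candidate $a$ is chosen, although $S_i$ is still unanimous for $b$. Hence $P_j\subset X\cup\{x\}$ for some $j<i$. This inclusion is strict, because $X\notin\mathcal U_0$. So $|P_j|\le2k$ and $|P_j\setminus X|\le1$.

At any $2k$-set containing $P_j$ candidate $b$ is chosen, although $S_j$ is unanimous for $a$. Some committee before $S_j$ must then be unanimous for $b$. Thus every $2k$-set containing $P_j$ belongs to $\mathcal U_{h-1}$.

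One such set is obtained from $X$ by replacing at most one voter. This proves the last assertion, which in turn shows that all the families are non-empty. For D2, use the sets $P_j$ just found and the members of $\mathcal U_0$. For D1, use the sets $F_i$ with $i\le h$ and $S_i\subset V$, and the members of $\mathcal U_0$. \qed

\subsection{Deficits}

We write $H$ for Shannon entropy and use its standard properties~\cite{ct06}. Fix $0<\varepsilon\le1/8$ and put
$$\eta=\varepsilon^3/8,\qquad \lambda=\log(v/k),\qquad u=k\lambda,\qquad \beta=k+\log v .$$
The quantity $u$ is the main term and $\beta$ is the error term. In the rest of this section, the constants in $O(\cdot)$ depend only on $\varepsilon$. Since
$$\frac\beta u=\frac1\lambda+\frac1k+\frac{\log k}{k\lambda},$$
we can make $\beta/u$ as small as we wish by taking $c$ large.

The {\bf deficit} of a random $r$-set $A$, where $0\le r\le2k$, is
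$$D(A)=r\lambda-H(A).$$
If $\xi$ is a random variable that determines the size of $A$, then $D(A\mid\xi=s)$ denotes the deficit under the conditional distribution, and $D(A\mid\xi)$ denotes its average over $s$. For $A$ of fixed size, conditioning on $\xi$ raises the deficit by the mutual information $I(A;\xi)\le H(\xi)$.

\begin{lemma}\label{lem:deficit}
Let $A$ and $A'$ be random subsets of $V$, with fixed sizes $r'=|A'|\le|A|=r\le2k$.
\begin{itemize}
\item[(i)] $-O(k)\le D(A)\le2u$. If $A$ is uniform among the $r$-subsets of a fixed set of at least $v/4$ voters, then $D(A)=O(k)$.
\item[(ii)] If always $|A'\setminus A|\le1$, then $D(A')\le D(A)+O(\beta)$.
\item[(iii)] If $r\ge1$ and $A'$ is a uniformly random $r'$-subset of $A$, then $D(A')\le(r'/r)D(A)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} (i) The case $r=0$ is trivial. For $r\ge1$ we have $\binom vr\le(ev/r)^r\le(v/k)^re^k$. For $v'\ge v/4$ we have $\binom{v'}r\ge(v'/r)^r\ge(v/k)^r8^{-r}$.

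(ii) To recover $A$ from $A'$, specify first $A'\setminus A$ and then $A\setminus A'$. The former costs at most $\log(v+1)$ bits. The latter then has a known size of at most $r-r'+1$. Hence $H(A)\le H(A')+(r-r')\lambda+O(\beta)$.

(iii) This is a form of Han's inequality. List $A$ in uniformly random order as $(a_1,\dots,a_r)$. By exchangeability, $H(a_i\mid a_1,\dots,a_{i-1})$ is non-increasing in $i$. Therefore
$$H(A')+\log r'!\ \ge\ \frac{r'}r\,\big(H(A)+\log r!\big).$$
As $(\log r!)/r$ is non-decreasing in $r$, we obtain $H(A')\ge(r'/r)H(A)$. \qed

\begin{Defi}
A {\bf bisection} of a non-empty family $\mathcal U$ of $2k$-sets is a random pair $(Y,Z)$ of disjoint $k$-sets such that $Y\cup Z\in\mathcal U$. Its {\bf cost} is
$$D(Y)+D(Z)+\eta\,D(Y\cup Z).$$
The smallest cost of a bisection of $\mathcal U$ is denoted by $\Delta(\mathcal U)$.
\end{Defi}

The minimum exists by compactness. A bisection conditioned on an event of positive probability is again a bisection.

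\subsection{The main lemma and the lower bound}

\begin{lemma}\label{lem:main}
Suppose that $\beta/u$ is sufficiently small in terms of $\varepsilon$. If $\mathcal U$ is $J$-describable and $\varepsilon u\le\Delta(\mathcal U)\le2\varepsilon u$, then $\log J\ge(1-4\varepsilon)u$.
\end{lemma}

\noindent{\bf Proof.} Write $\Delta=\Delta(\mathcal U)$ and suppose, for a contradiction, that $\log J<(1-4\varepsilon)u$. We first use D2 to put an optimal bisection into a convenient form.

\paragraph{Claim 1.} {\em There are a partition $V=V_1\cup V_2\cup V_3$ with $|V_3|\ge v/4$, and random sets $A\subset V_1$ and $B\subset V_2$ of fixed sizes at most $k$, such that $A\cup B$ is always one of the sets in D2 and}
\begin{equation}\label{eq:AB}
D(A)+D(B)+\eta\,D(A\cup B)\le\Delta+O(\beta).
\end{equation}

\noindent{\bf Proof:} Let $(Y,Z)$ be an optimal bisection. Choose a set $P$ from D2 with at most one voter outside $Y\cup Z$. Start with $A=P\cap Y$ and $B=P\cap Z$. If $P$ has a further voter, then one of these two sets has fewer than $k$ elements, and we add the voter to that set.

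The pair $\sigma=(|A|,|B|)$ has entropy $O(\beta)$. Applying Lemma~\ref{lem:deficit}(ii) for each value of $\sigma$ gives
$$D(A\mid\sigma)\le D(Y\mid\sigma)+O(\beta)\le D(Y)+O(\beta).$$
The same comparison holds between $B$ and $Z$, and between $A\cup B$ and $Y\cup Z$. Hence \eqref{eq:AB} holds conditionally on some value of $\sigma$. Fix that value.

Now consider the partitions $(V_1,V_2,V_3)$ of $V$ with $|V_1|=|V_2|=\lfloor v/3\rfloor$, and let $T$ be their number. Given $(A,B)$, choose a partition $\chi$ uniformly among those with $A\subset V_1$ and $B\subset V_2$. Because $\lfloor v/3\rfloor-2k\ge v/4$, at least $4^{-2k}T$ partitions qualify. Thus
$$I(\chi;A,B)\le\log T-\log(4^{-2k}T)=4k.$$
Conditioning on $\chi$ therefore raises each deficit in \eqref{eq:AB} by at most $4k$ on average. Fixing a value of $\chi$ that is no worse than the average proves Claim 1.

\medskip

Write $|A|=k-g_1$, $|B|=k-g_2$ and $g=g_1+g_2$. Since $A\cup B$ determines both $A$ and $B$, we have $H(A,B)\le\log J$. By \eqref{eq:AB} and Lemma~\ref{lem:deficit}(i), $D(A)\le2\varepsilon u+O(\beta)$. Hence
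$$g_1\lambda=u-H(A)-D(A)\ge2\varepsilon u-O(\beta)\ge\varepsilon u.$$
The same argument applies to $B$, so
\begin{equation}\label{eq:gap}
g_1\ge\varepsilon k,\qquad g_2\ge\varepsilon k.
\end{equation}

Let $G$ be a uniformly random $g$-subset of $V_3$, independent of $(A,B)$. Then $D(G)=O(k)$, and $A\cup B\cup G\in\mathcal U$ by D2. Let $F$ be the first set in D1, in some fixed order, that contains $A\cup B\cup G$. Then $H(F)\le\log J$, and every $2k$-subset of $F$ belongs to $\mathcal U$.

We next show that $F$ nearly determines $G$. If it did not, $F$ would contain spare voters who look uniformly random, and these could replace parts of $A$ and $B$.

\paragraph{Claim 2.} $H(G\mid F)\le\varepsilon u+O(\beta)$.

\medskip
\noindent{\bf Proof:} Given $F$, draw $(A^*,B^*,G^*)$ from the conditional distribution of $(A,B,G)$, independently of $(A,B,G)$. The two triples have the same distribution, and all six sets lie in $F$. Put
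$$j=|G\setminus G^*|,\qquad r=\big\lfloor\min\{j/2,\ \varepsilon k\}\big\rfloor .$$
By \eqref{eq:gap}, each of $g_1+r$ and $g_2+r$ is at most $g$. Their sum is at most $g+j=|G\cup G^*|$. We can therefore choose disjoint sets $G'\subset G$ and $G''\subset G^*$ with
$$|G'|=\min\{g_1+r,\ k\},\qquad |G''|=\min\{g_2+r,\ k\},$$
by using the voters outside $G\cap G^*$ first. With fresh randomness, let $A'$ be a uniform subset of $A$ of size $k-|G'|$, and let $B'$ be a uniform subset of $B^*$ of size $k-|G''|$. Then
$$Y=A'\cup G',\qquad Z=B'\cup G''$$
are disjoint $k$-subsets of $F$. Conditionally on each event $r=s$ of positive probability, they form a bisection of $\mathcal U$.

We estimate its cost. On this event, $|A'|=\max\{|A|-s,0\}\le(1-s/k)|A|$. Parts (i) and (iii) of Lemma~\ref{lem:deficit} give
$$D(A'\mid r=s)\le(1-s/k)\,D(A\mid r=s)+O(k).$$
Given $A$ and $r$, the set $A'$ is independent of $G$. Together with Lemma~\ref{lem:deficit}(ii), this gives
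$$D(G'\mid A',r=s)\le D(G\mid A',r=s)+O(\beta)\le D(G\mid A,r=s)+O(\beta).$$
Since $Y$ determines $A'$ and $G'$, the chain rule shows that $D(Y\mid r=s)$ is the sum of the two left-hand sides. The same estimates apply to $Z$. Define
\begin{align*}
x_s&=D(A\mid r=s)+D(B^*\mid r=s),\\
e_s&=D(G\mid A,r=s)+D(G^*\mid B^*,r=s).
\end{align*}
Bounding the deficit of $Y\cup Z$ by $2u$ and using the definition of $\Delta$, we obtain
$$\Delta\le(1-s/k)\,x_s+e_s+2\eta u+O(\beta).$$
Divide by $1-s/k$. As $1+s/k\le(1-s/k)^{-1}\le2$ and $e_s\ge-O(k)$, this yields
\begin{equation}\label{eq:each}
(1+s/k)\,\Delta\le x_s+2e_s+4\eta u+O(\beta).
\end{equation}

Now average over $s$. We have $H(r)=O(\beta)$, so $\E[x_r]\le\Delta+O(\beta)$ by \eqref{eq:AB}. Also $\E[e_r]=O(\beta)$, because $G$ is independent of $A$ and $G^*$ is independent of $B^*$. Hence \eqref{eq:each} gives $\Delta\,\E[r]/k\le4\eta u+O(\beta)$. Since $\Delta\ge\varepsilon k\lambda$, it follows that
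$$\lambda\,\E[r]\le(4\eta/\varepsilon)\,u+O(\beta).$$
The definition of $r$ and the bound $j\le2k$ imply $j\le2(r+1)/\varepsilon$. Therefore
$$\lambda\,\E[j]\le(8\eta/\varepsilon^2)\,u+O(\beta)=\varepsilon u+O(\beta).$$
Given $G^*$, we can describe $G$ by the subset $G\cap G^*$ of $G^*$ and the $j$-set $G\setminus G^*$. By conditional independence,
$$H(G\mid F)=H(G\mid F,G^*)\le H(G\mid G^*)\le\lambda\,\E[j]+O(k).$$
This proves Claim 2.

\medskip

Finally, we show that $F$ and $G$ reveal essentially as much about $B$ as $A$ does. This is where the term with coefficient $\eta$ is used.

\paragraph{Claim 3.} $H(B\mid F,G)\le H(B\mid A)+O(\beta)$.

\medskip
\noindent{\bf Proof:} Given $(F,G)$, draw $B^\circ$ from the conditional distribution of $B$, independently of $(A,B)$. Then $B^\circ\subset F\cap V_2$, and $(B^\circ,G)$ has the same distribution as $(B,G)$. Split $G$ by a fixed rule into sets $G_1$ and $G_2$ of sizes $g_1$ and $g_2$. The pair
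$$Y=A\cup G_1,\qquad Z=B^\circ\cup G_2$$
is a bisection of $\mathcal U$. By independence and Lemma~\ref{lem:deficit}(ii),
$$D(Y)\le D(A)+O(\beta),\qquad D(Z)\le D(B)+O(\beta).$$
Moreover,
$$H(Y\cup Z)=H(A,G)+H(B^\circ\mid A,G)\ge H(A)+H(G)+H(B\mid F,G),$$
whereas $H(A\cup B)=H(A)+H(B\mid A)$. Thus
$$D(Y\cup Z)\le D(A\cup B)+H(B\mid A)-H(B\mid F,G)+O(k).$$
The cost of $(Y,Z)$ is at least $\Delta$. Comparing with \eqref{eq:AB}, we find
$$0\le\eta\,\big(H(B\mid A)-H(B\mid F,G)\big)+O(\beta).$$
As $\eta$ depends only on $\varepsilon$, this proves Claim 3.

\medskip

We now combine the claims. Since $B$ and $G$ are independent,
\begin{align*}
H(F)\ \ge\ I(F;B,G)&=H(B)+H(G)-H(G\mid F)-H(B\mid F,G)\\
&\ge H(B)+H(G)-H(B\mid A)-\varepsilon u-O(\beta).
\end{align*}
Add $H(A,B)=H(A)+H(B\mid A)$ to both sides. The sizes of $A$, $B$ and $G$ sum to $2k$, so
\begin{align*}
2\log J&\ge H(A)+H(B)+H(G)-\varepsilon u-O(\beta)\\
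&=2u-D(A)-D(B)-D(G)-\varepsilon u-O(\beta)\ \ge\ (2-3\varepsilon)u-O(\beta).
\end{align*}
For small $\beta/u$ this contradicts $2\log J<(2-8\varepsilon)u$. \qed

\bigskip

\noindent{\bf Proof of Theorem~\ref{th:lower}.} We may assume that $\gamma>0$. Choose $0<\varepsilon\le1/8$ with $1/2-2\varepsilon>\gamma$, and take $c$ large. Let $\mathcal U_0,\dots,\mathcal U_K$ and $J=(2k+3)K$ be as in Lemma~\ref{lem:chain}. We show that
\begin{equation}\label{eq:J}
\log J\ge(1-4\varepsilon)u .
\end{equation}

A uniformly random pair of disjoint $k$-sets is a bisection of $\mathcal U_K$, so $\Delta(\mathcal U_K)=O(k)<\varepsilon u$. By Lemma~\ref{lem:chain}, a bisection of $\mathcal U_h$ becomes a bisection of $\mathcal U_{h-1}$ after replacing at most one voter. Lemma~\ref{lem:deficit}(ii) then gives
\begin{equation}\label{eq:step}
\Delta(\mathcal U_{h-1})\le\Delta(\mathcal U_h)+O(\beta).
\end{equation}

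\noindent{\bf Case 1:} $\Delta(\mathcal U_0)<\varepsilon u$. An optimal bisection $(Y,Z)$ of $\mathcal U_0$ has $H(Y)\ge(1-\varepsilon)u-O(k)$. It also has $H(Y)\le\log|\mathcal U_0|+2k\le\log J+2k$. This gives \eqref{eq:J}.

\smallskip
\noindent{\bf Case 2:} $\Delta(\mathcal U_0)\ge\varepsilon u$. Let $h$ be the last index with $\Delta(\mathcal U_h)\ge\varepsilon u$. Then $h<K$, and \eqref{eq:step} gives $\Delta(\mathcal U_h)\le\varepsilon u+O(\beta)\le2\varepsilon u$. Lemma~\ref{lem:main} gives \eqref{eq:J}.

\smallskip
It follows that $\log K\ge(1-4\varepsilon)u-O(\beta)$. Since $2k+1\le q\le2k+2$, we also have
$$\log\binom nq\le q\log(en/q)\le2u+O(\beta).$$
As $1-4\varepsilon>2\gamma$, the theorem follows once $\beta/u$ is small enough. \qed

\medskip

Together, the two theorems give the square-root law.

\begin{coro}\label{coro:law}
\begin{itemize}
\item[(i)] If $q\to\infty$ and $q/n\to0$, then $K(\mathcal V_{n,q})=\binom nq^{1/2+o(1)}$.
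\item[(ii)] Let $\rho_n\ge n$ be a sequence with $\rho_n=2^{o(n)}$. A bound $K(\mathcal C)\le2^{o(n)}m^\gamma$ holds for all weighted rules with $n$ voters and spread at most $\rho_n$ if and only if $\gamma\ge1/2$.
\end{itemize}
\end{coro}

\noindent{\bf Proof.} For the veto rule, $\rho\le n$ and $\Pi\le2n$, so Theorem~\ref{th:upper} gives $K(\mathcal V_{n,q})\le18n^4\sqrt m$. In (i) we have $n=m^{o(1)}$, and Theorem~\ref{th:lower} supplies the matching lower bound.

In (ii), sufficiency is Theorem~\ref{th:upper}. If $\gamma<1/2$, apply Theorem~\ref{th:lower} with an exponent $\gamma'\in(\gamma,1/2)$ and $q=\lfloor n/c\rfloor$. Then $m$ grows exponentially in $n$, and so does $K(\mathcal V_{n,q})/m^\gamma\ge m^{\gamma'-\gamma}$. \qed

\section{Non-weighted rules and majority rule}

We end with three short observations on the scope of the results. The first is a standard counting argument, which shows that weightedness cannot be dropped.

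\begin{prop}\label{prop:count}
For every even $n$, some neutral and strategy-proof rule satisfies
$$K(\mathcal C)\ge\frac1{2n}\binom n{n/2}\ge\frac m{2n}.$$
\end{prop}

\noindent{\bf Proof.} Declare all coalitions with more than $n/2$ voters winning, together with one member of each complementary pair of coalitions of size $n/2$. This defines $2^{\binom n{n/2}/2}$ different rules. There are at most $2^{nK}$ sequences with at most $K$ committees, which gives the first inequality. The second is Sperner's theorem that an antichain of subsets of $N$ has at most $\binom n{n/2}$ members. \qed

\medskip

The second observation explains why the backstop voter must be allowed on earlier committees.

\begin{prop}\label{prop:backstop}
Let $n=2q+1$. A sequence that implements majority rule, and whose backstop voter belongs to no other committee, has at least $\binom{2q}{q+1}+1>m/3$ committees. This applies to every output of Algorithm 1 of~\cite{ab24}.
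\end{prop}

\noindent{\bf Proof.} Let $i$ be the backstop voter. If another committee had at most $q$ members, it would be unanimous at some profile where the voters other than $i$ are tied. The outcome there would not depend on $i$, contrary to majority rule. So all other committees have at least $q+1$ members.

Let $C$ have $q+1$ members and exclude $i$. When exactly the members of $C$ prefer $a$, the deciding committee lies in $C$, and hence equals $C$. There are $\binom{2q}{q+1}=qm/(2q+1)\ge m/3$ such sets. Finally, Algorithm 1 takes all committees other than the backstop from coalitions that exclude $i$. \qed

\medskip

Theorem~\ref{th:lower} does not cover majority rule, because the error term $\beta$ is then comparable to the main term $u$. For this rule we can prove only a weaker lower bound.

\begin{prop}\label{prop:maj}
For all large odd $n$, the length of majority rule lies between $1.24^{\,n}$ and $2^{(n+1)/2}$.
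\end{prop}

\noindent{\bf Proof.} The upper bound follows from Corollary~\ref{coro:fixed}. For the lower bound, write $n=2q+1$ and fix an implementing sequence. For $C\in\mathcal C$, let $S(C)\subset C$ be the deciding committee when exactly the members of $C$ prefer $a$.

For $i\in C$, put $C'=(N\setminus C)\cup\{i\}$. Suppose that $i$ belongs to neither $S(C)$ nor $S(C')$. Then these two distinct committees are both unanimous at both profiles, so each precedes the other, which is absurd. The map $(C,i)\mapsto(C',i)$ is an involution. Hence the average size of $S(C)$ is at least $(q+1)/2$.

It follows that $|S(C)|>q/2$ for at least $m/(2q+2)$ coalitions $C$. A committee of this size lies in at most $\binom{n-\lceil q/2\rceil}{q}$ of them. By Stirling's formula, the number of committees is at least
$$\frac1{2q+2}\binom nq\Big/\binom{n-\lceil q/2\rceil}{q}=\big(2^{3/2}\,3^{-3/4}\big)^{n-o(n)},$$
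and $2^{3/2}\,3^{-3/4}>1.24$. \qed

\section{Conclusion}

We have measured how much is saved by replacing a list of minimal winning coalitions with a sequence of committees. For weighted rules of subexponential spread, $m$ coalitions can be replaced by $\sqrt m$ committees up to a factor $2^{o(n)}$, as long as the backstop voter may be consulted more than once. Veto rules with a large quota that is a small fraction of the electorate show that no smaller exponent is possible.

Two questions remain open. We have not determined the exponent for majority rule itself, where Proposition~\ref{prop:maj} places the length between roughly $m^{0.31}$ and $m^{1/2}$. We also do not know whether a bound of the form $2^{o(n)}\sqrt m$ holds when the spread is exponential or larger.

\end{document}
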